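# Hankel Robust PCA for Arbitrary Poles: Polynomial-Time Recovery from Randomly Located Outliers at Any Rate Below One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured robust PCA cleans a trajectory using only the fact that its Hankel matrix has low rank. Existing efficient guarantees at a constant outlier rate need more, such as incoherence, on-grid frequencies or known dynamics. This paper shows that low rank suffices.

Suppose each of $n$ samples is independently an inlier, an outlier of arbitrary value, or missing, and that an inlier is more likely than an outlier by $\varepsilon>0$. We give a deterministic algorithm based on adaptively reweighted structured robust PCA. With probability at least $1-1/n$ over the pattern, it succeeds for every real sequence of order at most $r$. If the inliers have error at most $\nu$, it recovers to within $O(r\nu/\varepsilon)$ every sample at distance at least $n_0=O(r^{7/2}\varepsilon^{-2}\log^{3/2}n)$ from both ends. The length $n_0$ does not depend on the poles, the amplitudes or $\nu$. Given $r,\varepsilon,\nu$ and a bound on the signal, the running time is polynomial in $n$ and the bit length. In particular, a rational linear recurrence with nonzero poles and exact inliers is decoded exactly from $2n_0+2r$ terms.

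## 1. Introduction

Robust PCA splits a matrix into a low-rank part and a sparse part [5]. Ayazoglu, Sznaier and Camps [1] added linear structure to both parts and gave a fast solver for the resulting problem, SRPCA. They applied it to prediction, tracklet matching and outlier removal. All three applications rest on one premise: a trajectory of an unknown low-order linear system can be separated from outliers because its Hankel matrix has low rank. We ask whether this can be done efficiently for *every* such trajectory.

A small example shows the difficulty. Consider any program

$$\min_a\ \|a\|+\sum_t\omega_t|d_t-a_t|, \tag{1}$$

where $d$ is the data, $\|\cdot\|$ is a fixed seminorm such as a weighted Hankel nuclear norm, and the fixed weights $\omega_t\ge0$ are not all zero. Minimize out the coordinates of zero weight, and let $t_1$ be the first remaining one. If (1) recovers the clean first-order trajectory $x_t=z^{t-t_1}$, comparison with $a=0$ gives $\|x\|\le\sum\omega_t|x_t|$. Letting $z\to0$ gives $\|\delta_{t_1}\|\le\omega_{t_1}$, where $\delta_{t_1}$ is the unit impulse. Now corrupt the zero trajectory with one outlier at $t_1$. Keeping that outlier costs no more than removing it. So no fixed program (1) handles all poles, even at order one.

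Earlier analytic guarantees restrict the dynamics. Chen and Chi [7] correct a small constant rate of random outliers from about $r^2\log^3n$ samples, for incoherent sums of $r$ sinusoids. The analysis in [10] needs separated frequencies. The methods of [4, 18] allow arbitrary outlier locations, but need incoherence and an outlier fraction $O(1/r)$. Every rate below $1/2$ can be handled for polynomials [15], for integer frequencies [6], and for regression with known regressors [9].

Algebraic decoders [8, 14] avoid such analytic conditions. However, they look for an error-free block or arithmetic progression of length $2r$. At outlier rate $p$, one exists with probability at most $n^2(1-p)^{2r}$, so $n$ must be exponential in $r$.

Our main result, Theorem 2, covers all poles at every rate below $1/2$ of randomly located outliers. The poles may be damped, growing, repeated or arbitrarily close. Recovery is stable away from the ends of the record, and it is exact for noiseless rational data. To our knowledge, this is the first guarantee for the whole class with both polynomial length and polynomial time. The price of this generality is the exponent $7/2$, compared with $2$ in [7].

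The algorithm gives each growth rate in the signal its own stretch of time, on which the weights cancel that growth. It finds these rates one at a time, using a convex certificate that bounds the error of any proposed estimate.

Several ingredients have precedents. Rescaling before $\ell_1$ regression is used in [9], and weighted Hankel nuclear norms in [11]. Matrix scaling is used to bound rank in [2], and filters fitted by convex programming appear in [13]. The filter (11) below uses Graeffe's classical device of raising roots to a power.

## 2. Preliminaries

### 2.1. Notation

Times are $t=0,\dots,n-1$. Matrix rows and columns are $0,\dots,N-1$, where $N=\lceil n/2\rceil$. Sequences and matrices are real, and logarithms are natural.

| Symbol | Meaning |
|---|---|
| $\sigma_k(M)$ | $k$-th largest singular value |
| $\lVert M\rVert$, $\lVert M\rVert_*$ | operator and nuclear norms |
| $S$ | shift, $(Sx)_t=x_{t+1}$ |
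| $H_J(a)$ | Hankel matrix $(a_{i+j})_{i,j\in J}$ |
| $H_w(a)$ | weighted Hankel matrix $(w_iw_ja_{i+j})$ |
| $J+J$ | $\{i+j:i,j\in J\}$ |
| $y_+$ | $\max(y,0)$ |

A *trajectory of order at most $r$* is a sequence on $\mathbb Z$ with $q(S)x=0$, where $\deg q\le r$ and $q(0)\ne0$. The roots $z$ of the minimal such $q$ are its *poles*. The numbers $\log|z|$ are its *rates*.

A vector $x\in\mathbb R^n$ has *order at most $r$* if its Hankel matrix with $r+1$ columns has rank at most $r$. Removing the zero end coefficients of a kernel vector shows that $x$ agrees on $[r,n-1-r]$ with a trajectory of order at most $r$.

### 2.2. Background results

Let $\zeta_t$ be independent uniform signs.

- **Contraction** [16, §4.2]. If each $\psi_t$ is 1-Lipschitz with $\psi_t(0)=0$, and $Y\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{y\in Y}\sum\zeta_t\psi_t(y_t)\le\mathbb E\sup_{y\in Y}\sum\zeta_ty_t$.
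- **Matrix Khintchine** [17, Thm. 4.1.1]. For symmetric $N\times N$ matrices $U_t$, we have $\mathbb E\|\sum\zeta_tU_t\|\le(2\|\sum U_t^2\|\log 2N)^{1/2}$.
- **Convex concentration** [3, Thm. 6.10]. A convex $\vartheta$-Lipschitz function $Z$ of independent variables in $[-1,1]$ satisfies $\Pr(Z>\mathbb EZ+u)\le e^{-u^2/(8\vartheta^2)}$.

We also use the ellipsoid method [12]. It minimizes an efficiently computable convex Lipschitz function over a box to accuracy $\nu$, in time polynomial in the input length and $\log(1/\nu)$.

### 2.3. The trajectory cleaning problem

**Problem 1.** Let $x\in\mathbb R^n$ have order at most $r$, with $r\ge1$ and $|x_t|\le2^B$. Let $\xi_t\in\{1,-1,0\}$ be independent, with $\mathbb E\xi_t\ge\varepsilon>0$.

- If $\xi_t=1$, we observe an inlier $d_t$ with $|d_t-x_t|\le\nu$.
- If $\xi_t=-1$, we observe an arbitrary value $d_t$.
- If $\xi_t=0$, the sample is missing.

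Given $r,\varepsilon,B$, a noise bound $\nu\ge2^{-B}$, and the data on $\Omega=\{t:\xi_t\ne0\}$, estimate $x$. All inputs are rational.

**Remark 1.** The sequence $x$, the noise and the outlier values may all depend on $\xi$. With no missing samples, outlier rate $p<1/2$ corresponds to $\varepsilon=1-2p$.

**Remark 2.** Three restrictions are unavoidable. At rate $1/2$, two constant sequences can produce the same data distribution. With adversarial locations, about $n/r$ outliers erase the indicator of the multiples of $r$, which has order $r$. Finally, every vector supported on the first $r$ samples has order at most $r$, so no guarantee can reach the ends of the record.

We fix the following parameters, without optimizing constants:

$$\ell=\lceil\log n\rceil,\quad b=\lceil10^6r^2\ell/\varepsilon^2\rceil,\quad \kappa=\lceil11\sqrt{b\ell}\rceil,\quad\lambda=\frac1{4\kappa},$$

$$\eta=\log(1+b^{-2}),\quad m=\lceil2b\sqrt{\ell/r}\rceil,\quad L=2rm,\quad g=\eta L,\quad K=e^{gL}.$$

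We assume $n\ge b$ throughout. Since $1/(2b^2)\le\eta\le1/b^2$,

$$\varepsilon b\ge48r\kappa,\quad 4b\le L\le6b\sqrt{r\ell},\quad g\le\tfrac12,\quad e^{-gm}\le n^{-4},\quad K\ge n^{8r}. \tag{2}$$

## 3. A reweighting approach to Hankel SRPCA

For an $N\times N$ matrix $M$, define the banded antidiagonal sums

$$\beta_t(M)=\sum_{i+j=t,\ |i-j|\le b}M_{ij}.$$

Call the pattern $\xi$ *good* if every $M$ satisfies

$$\sum_t\xi_t|\beta_t(M)|\ge\varepsilon\sum_t|\beta_t(M)|-\kappa\|M\|_*. \tag{3}$$

**Lemma 1.** *The pattern is good with probability at least $1-1/n$.*

*Proof.* See Appendix A. ∎

The rest of the argument is deterministic.

### 3.1. Recovery when the rates are known approximately

Let $\Lambda$ be a finite nonempty subset of the grid $\eta\mathbb Z$. It *covers* a trajectory if every rate lies within $3g$ of $\Lambda$.

A *taper for $\Lambda$* is a vector $w$ that is positive on an interval $I$ of rows and zero elsewhere, with the following property. Its slopes

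$$\theta_i=\log(w_i/w_{i+1})\qquad(i,i+1\in I)$$

are nondecreasing, and their values are exactly the grid points within $7g$ of $\Lambda$. Repetitions are allowed. The last row of $I$ is assigned the slope of the preceding row.

For $t\in I+I$, put

$$\mu_t=\max_{i+j=t}w_iw_j=w_{\lfloor t/2\rfloor}w_{\lceil t/2\rceil},\qquad\omega_t=\beta_t(ww^T).$$

Call $t$ *central* if $\operatorname{dist}(\theta_{\lfloor t/2\rfloor},\Lambda)\le6g$. Our objective, in the variables $(a_t)_{t\in I+I}$, is

$$F_w(a)=\|H_w(a)\|_*+\lambda\sum_{t\in\Omega}\omega_t|d_t-a_t|. \tag{4}$$

This is an SRPCA problem in the sense of [1]. Both parts have the structure $H_w(\cdot)$, and the $\ell_1$ weight is $\lambda$ on the observed entries of the band and zero elsewhere.

**Theorem 1.** *Let the pattern be good, let the inliers have error at most $\nu\ge0$, and let $w$ be a taper for $\Lambda$. Then for all $h$,*

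$$F_w(x+h)-F_w(x)\ge\tfrac12\|H_w(h)\|_*-2\lambda\nu\sum_t\omega_t-R$$

*in each of the following cases.*

*(a) $x=x^\circ+x^\flat$, where $x^\circ$ is a trajectory of order at most $r$ covered by $\Lambda$, and $R=2\|H_w(x^\flat)\|_*$.*

*(b) $x$ is any trajectory of order at most $r$, and $R=3r\sum_{t\text{ not central}}\mu_t|h_t|$.*

*Proof.* See Appendix A. ∎

In case (a), suppose $\max w=1$ and $F_w(a)\le F_w(x)+\nu$. Bounding $\|H_w(x^\flat)\|_*$ by the sum of its absolute entries gives

$$\max_t\mu_t|a_t-x_t|\le\|H_w(a-x)\|_*\le2n^2\Big(\max_t\mu_t|x^\flat_t|+\nu\Big). \tag{5}$$

### 3.2. Certifying an estimate

The algorithm cannot evaluate the right side of (5). It instead measures the residual $e=d-a$ in a way that ignores outliers. For an interval $J$ of rows, define

$$V_J(e)=\max_M\Big\{\sum_{t\in\Omega\cap(J+J)}\big(|e_t|-|e_t-\beta_t(M)|\big)-\kappa\|M\|_*\Big\}, \tag{6}$$

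where $M$ is supported on $J\times J$. The objective is concave in $M$.

**Lemma 2.** *Let the pattern be good. Let $x$ be a trajectory of order at most $r$, with inlier errors at most $\nu$ on $J+J$. Then every $a$ satisfies*

$$V_J(d-a)\le2n\Big(\max_{t\in J+J}|a_t-x_t|+\nu\Big). \tag{7}$$

*If $J$ contains all integers $i$ with $|2i-t|\le b$, then also*

$$|a_t-x_t|\le n\big(\sigma_{r+1}(H_J(a))+V_J(d-a)+2n\nu\big). \tag{8}$$

*Proof.* See Appendix B. ∎

### 3.3. Finding the rates

For a grid point $s$, its *block* is the list of all grid points within $7g$ of $s$, together with $16L$ extra copies of $s$. A block has $P=30L+1$ entries.

Let $w(\Lambda,j)$ be the taper that starts at row $j$, has maximum 1, and whose slopes are the sorted concatenation of the blocks of $\Lambda$. For each $s\in\Lambda$ it has a *plateau*, meaning an interval $J=[i_0-8L,i_0+8L]$ on which $\theta_i=s$. On $J+J$, the weight $\mu_t$ is a constant multiple of $e^{-st}$.

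**Algorithm 3.1: TEST$(\Lambda,s,j)$**

1. Let $w=w(\Lambda\cup\{s\},j)$. Minimize $F_w$ over $|a_t|\le2^B$ to accuracy $\nu$.
2. Take a plateau $J$ of slope $s$, with center $i_0$. On $J+J$, put $\tilde a_t=\mu_ta_t$ and $\tilde d_t=\mu_td_t$.
3. Compute $u_1=\sigma_{r+1}(H_J(\tilde a))$ and $u_2=V_J(\tilde d-\tilde a)$, each rounded up by at most $\nu$.
4. Solve the linear program
$$u_3=\min_{\|c\|_1\le1/4}\ \max_{2i_0\le t<2i_0+r}\Big|\tilde a_t-\sum_{|k|\le L}c_k\tilde a_{t+k}\Big|.$$5. Pass if $u_3>n^3(u_1+u_2+\nu)$.

The idea is that a filter of small norm can reproduce growing and decaying modes, but not a mode of constant magnitude. A large $u_3$ therefore indicates a rate near $s$.

**Algorithm 3.2: CLEAN$(t^*)$**

1. Put $i^*=\lfloor t^*/2\rfloor$ and $\Lambda=\{0\}$.
2. Run TEST$(\Lambda,s,j)$ for all grid points $|s|\le B$ with $\operatorname{dist}(s,\Lambda)>2g$, and all integers $|j-i^*|\le5rP$. If a test passes, add its $s$ to $\Lambda$ and repeat. Stop when none passes, or after $r$ additions.
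3. Choose $j^*$ so that $w=w(\Lambda,j^*)$ has a plateau of slope 0 centered at $i^*$. Minimize $F_w$ over $|a_t|\le2^B$ to accuracy $\nu$, obtaining $a$.
4. Let $w'_{i^*+k}=e^{-\eta k(k-1)/2}$ for $-7L\le k\le7L+1$. This is a taper for $\{0\}$. Minimize $F_{w'}(a')$ over $|a'_t-a_t|\le K^6\nu$ to accuracy $\nu$.
5. Return $\hat x_{t^*}=a'_{t^*}$.

**Theorem 2.** *In Problem 1, let*

$$n_0=17rP+r=O\big(r^{7/2}\varepsilon^{-2}\log^{3/2}n\big),$$

*and suppose $n>2n_0$. Algorithm 3.2 runs in time polynomial in $n$, $B$ and the input length. If the pattern is good, which has probability at least $1-1/n$, then*

$$|\hat x_t-x_t|\le3000\,r\nu/\varepsilon\qquad(n_0\le t\le n-1-n_0).$$

*This holds simultaneously for all sequences, noise and outlier values allowed in Problem 1.*

*Proof.* See Appendix C. ∎

## 4. Applications

In this section the pattern is good and the inliers are exact. Vector-valued tracks can be treated one coordinate at a time.

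### 4.1. Exact outlier removal

**Corollary 1.** *Let $x$ be a trajectory of order at most $r$. Suppose $x_0,\dots,x_{n-1}$ are rational, with numerators and denominators bounded by a given $2^B$. If $n\ge2n_0+2r$, then all these samples and the minimal recurrence can be computed exactly in time polynomial in $n$, $B$ and the input length.*

*Proof.* Apply Theorem 2 with $3000r\nu/\varepsilon=2^{-2B-2}$, enlarging its parameter $B$ as needed. This does not change $n_0$. Distinct fractions with denominators at most $2^B$ differ by at least $2^{-2B}$. Continued fractions therefore recover $2r$ consecutive samples exactly. The Berlekamp–Massey algorithm then gives the minimal recurrence. Since the poles are nonzero, it can be run in both directions. ∎

### 4.2. Prediction and tracklet matching

Under the hypotheses of Corollary 1, the recovered recurrence predicts the target exactly at every horizon.

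If two tracklets each satisfy these hypotheses, decode both and extend the first across the occlusion. They belong to the same trajectory if and only if they then agree on $2r$ consecutive samples, because their difference has order at most $2r$. The required tracklet length does not depend on the length of the occlusion.

### 4.3. A single program for bounded damping

**Corollary 2.** *Let $\Gamma\ge0$, and suppose*

$$N\ge4\Gamma b^2+15L=O\big(\Gamma r^4\varepsilon^{-4}\log^2n+r^{5/2}\varepsilon^{-2}\log^{3/2}n\big).$$

*There is one taper $w$ such that every trajectory of order at most $r$ with rates in $[-\Gamma,\Gamma]$ is the unique minimizer of (4) on $0\le t\le2N-2$.*

*Proof.* The set $\Lambda=\eta\mathbb Z\cap[-\Gamma,\Gamma]$ covers all these trajectories. A taper for it needs at most $2\Gamma/\eta+14L+1\le N-1$ slopes. Repeat one slope to fill all rows, and apply Theorem 1(a) with $x^\flat=0$ and $\nu=0$. ∎

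## 5. Conclusions

For randomly located outliers at any rate below one half, low Hankel rank alone allows recovery in polynomial time from polynomially many samples. Recovery is stable away from the ends, and exact for noiseless rational trajectories. Adaptive weights achieve this, whereas no fixed program (1) recovers all trajectories exactly.

The constants are far too large for records as short as those in [1], and we report no experiments. We do not know whether the exponent $7/2$ can be lowered to $2$, or whether the factor $r$ in the noise bound can be removed.

## A. Proofs of Lemma 1 and Theorem 1

### A.1. Proof of Lemma 1

Write $\beta_t(M)=\langle U_t,M\rangle$. Each $U_t$ is a symmetric partial permutation matrix with at most $b+1$ ones. The sum $\sum U_t^2$ is diagonal, with entries at most $2b+1$. Put

$$Z=\sup_{\|M\|_*\le1}\sum_t(\mathbb E\xi_t-\xi_t)|\beta_t(M)|.$$

Apply symmetrization, then contraction with $\psi_t(y)=\xi_t|y|$, then matrix Khintchine. This gives

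$$\mathbb EZ\le2\,\mathbb E\Big\|\sum\zeta_tU_t\Big\|\le2\sqrt{2(2b+1)\log2N}\le7\sqrt{b\ell}.$$

The function $Z$ is convex in $\xi$. It is $\sqrt{b+1}$-Lipschitz, since $\sum\beta_t(M)^2\le(b+1)\|M\|_*^2$. Hence $Z\le11\sqrt{b\ell}\le\kappa$ with probability at least $1-e^{-\ell}\ge1-1/n$. Together with $\mathbb E\xi_t\ge\varepsilon$, this gives (3). ∎

### A.2. Proof of Theorem 1

Put $\tau=n^{-4}$. Call a row $i\in I$ *remote* if $\operatorname{dist}(\theta_i,\Lambda)>5g$.

**Step 1: the shape of each antidiagonal.** Let $i_0=\lfloor t/2\rfloor$ and $i_1=\lceil t/2\rceil$. For rows in $I$,

$$w_{i_0-k}w_{i_1+k}=\mu_t\exp\Big(-\sum_{l=1}^k(\theta_{i_1+l-1}-\theta_{i_0-l})\Big). \tag{9}$$

Suppose $t$ is central. The $L$ grid points on each side of $\theta_{i_0}$ all occur as slopes. So $[i_0-L,i_0+L]\subset I$, and consecutive slopes there differ by at most $\eta$. For $k\le b/2$, the sum in (9) is at most $\eta k(k+1)\le1/2$. The band contains at least $b$ entries of this antidiagonal, so

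$$\omega_t\ge b\mu_t/2\qquad(t\text{ central}). \tag{10}$$

Suppose instead that $t$ is not central and that row $i$ is not remote. Strictly between $\theta_i$ and $\theta_{i_0}$ lie at least $L$ grid points whose distances to $\Lambda$ are in $(5g,6g]$. Each is the slope of a row strictly between $i$ and $i_0$. For the entry in row $i$, the sum in (9) is therefore at least $\eta(1+\dots+L)\ge gm$. Thus $w_iw_{t-i}\le\tau\mu_t$.

**Step 2: covered trajectories are small on remote rows.** Let $v$ satisfy the minimal recurrence of $x^\circ$, and let $i$ be remote. Split the poles, with multiplicity, into lists $\mathcal P_-$ and $\mathcal P_+$, according to whether their rate is below or above $\theta_i$.

A rate $\rho$ from $\mathcal P_-$ is within $3g$ of some $s\in\Lambda$, and then $\theta_i>s+5g$. All $L+1$ grid points of $[s+4g,s+5g]$ occur as slopes before row $i$. Hence $i-L\in I$, and $\theta_k\ge\rho+g$ for $k\ge i-L$. Symmetrically, a rate $\rho$ from $\mathcal P_+$ gives $i+L\in I$ and $\theta_k\le\rho-g$ for $k\le i+L$.

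Since $S-z$ divides $S^m-z^m$,

$$\prod_{z\in\mathcal P_-}(1-z^mS^{-m})\prod_{z\in\mathcal P_+}(1-z^{-m}S^m)\,v=0. \tag{11}$$

Expand (11) at position $i$. A term that uses $k_-$ poles from $\mathcal P_-$ and $k_+$ from $\mathcal P_+$ involves $v_j$, where $j=i+(k_+-k_-)m\in I$.

The modulus of its coefficient, multiplied by $w_i/w_j$, is at most $\tau^{k_-+k_+}$. To see this, pair poles from opposite lists. Each pair contributes at most $e^{-2gm}$. Match each remaining pole with $m$ of the slopes between $i$ and $j$. Each such match contributes at most $e^{-gm}$.

Summing all terms other than the leading 1 gives

$$|w_iv_i|\le\big((1+\tau)^r-1\big)\max_j|w_jv_j|\le2r\tau\max_j|w_jv_j|.$$

Every vector in the column space of $X=H_w(x^\circ)$ has the form $(w_jv_j)_j$. The orthogonal projector $\Pi$ onto that space therefore satisfies $\|\Pi\delta_i\|_2\le2r\tau$ for remote $i$.

**Step 3: the nuclear norm.** Let $H=H_w(h)$ and $\Pi'=\mathrm{Id}-\Pi$. Both $X$ and $H$ are symmetric. Deleting off-diagonal blocks does not increase the nuclear norm, and $H=\Pi'H\Pi'+\Pi H+\Pi'H\Pi$. Hence

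$$\|X+H\|_*-\|X\|_*\ge\|\Pi'H\Pi'\|_*-\|\Pi H\Pi\|_*\ge\|H\|_*-3\|\Pi H\|_*. \tag{12}$$

We have $\|\Pi H\|_*\le\sum_t|h_t|\,\|\Pi H_w(\delta_t)\|_*$. Since $\Pi$ has rank at most $r$ and $\|H_w(\delta_t)\|=\mu_t$,

$$\|\Pi H_w(\delta_t)\|_*\le r\mu_t. \tag{13}$$

For central $t$, this is at most $2r\omega_t/b$ by (10). For the other $t$, Steps 1 and 2 give

$$\|\Pi H_w(\delta_t)\|_*\le\sum_iw_iw_{t-i}\|\Pi\delta_i\|_2\le2rn\tau\mu_t.$$

Now $\mu_t|h_t|\le\|H\|_*$ and $6rn^2\tau\le1/4$. So (12) yields

$$\|X+H\|_*-\|X\|_*\ge\tfrac34\|H\|_*-\frac{6r}b\sum_t\omega_t|h_t|. \tag{14}$$

In case (a), replacing $X$ by $H_w(x)$ lowers the left side by at most $R$. In case (b), take $X=H_w(x)$ from the start and use (13) for every $t$. In both cases, (14) holds for $H_w(x)$ with $R$ subtracted on the right.

**Step 4: the data term.** The difference $|d_t-x_t-h_t|-|d_t-x_t|$ is at least $|h_t|-2\nu$ at an inlier. It is at least $-|h_t|$ at an outlier. Since $\beta_t(H)=\omega_th_t$, (3) shows that the data term of (4) increases by at least

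$$\lambda\varepsilon\sum_t\omega_t|h_t|-\tfrac14\|H\|_*-2\lambda\nu\sum_t\omega_t.$$

By (2), $\lambda\varepsilon\ge6r/b$. Adding this bound to that of Step 3 proves the theorem. ∎

## B. Proof of Lemma 2

Put $e=d-a$ and $h=x-a$.

**Upper bound.** A summand in (6) is at most $2|e_t|-|\beta_t(M)|$ at an inlier, and at most $|\beta_t(M)|$ at an outlier. By (3), $V_J(e)$ is at most twice the sum of $|e_t|$ over the inliers in $J+J$. This proves (7).

**Lower bound.** Assume $h_t\ne0$, and put $u=|h_t|/2$. Let $J'=\{i:|2i-t|\le b\}$. This set has $b$ or $b+1$ elements and is invariant under $i\mapsto t-i$. Also, $J'\times J'$ lies inside the band.

Choose $p\in(0,1]^{J'}$ to maximize

$$u\sum_i\log p_i-\tfrac12\sum_{i,j}p_ip_j|h_{i+j}|.$$

A maximizer exists, because the expression tends to $-\infty$ when any coordinate tends to zero. Set $M_{ij}=p_ip_jh_{i+j}$ on $J'\times J'$. The first-order conditions give

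$$\sum_j|M_{ij}|\le u,\qquad\text{with equality if }p_i<1.$$

Since $|h_t|>u$, the numbers $p_i$ and $p_{t-i}$ cannot both equal 1. So at least $b/2$ rows attain equality. Entries on one antidiagonal share a sign, and therefore

$$\sum_k|\beta_k(M)|=\sum_{i,j}|M_{ij}|\ge bu/2.$$

Write $\sigma=\sigma_{r+1}(H_J(a))$. Symmetry and the row sums give $\|M\|\le u$. Since $H_{J'}(x)$ has rank at most $r$ and all $p_i\le1$, we also have $\sigma_{2r+1}(M)\le\sigma$. Hence $\|M\|_*\le2ru+(b+1)\sigma$.

Use $M'=M/(b+1)$ in (6). Each $\beta_k(M')$ lies between $0$ and $h_k$. So the summand is at least $|\beta_k(M')|-2\nu$ at an inlier, and at least $-|\beta_k(M')|$ at an outlier. By (3) and (2),

$$V_J(e)+2n\nu\ge\frac{\varepsilon bu/2-2\kappa\|M\|_*}{b+1}\ge\frac{10r\kappa|h_t|}{b+1}-2\kappa\sigma.$$

Rearranging gives (8). ∎

## C. Proof of Theorem 2

Fix $t^*$ and put $D=17rP$. Every taper in Steps 2 and 3 has at most $3rP$ slopes. All times used by the algorithm are therefore within $D$ of $t^*$, and so lie in $[r,n-1-r]$. We may thus assume that $x$ is a trajectory. The parameter choices also give $e^{\eta D}\le2$.

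### C.1. A passing test identifies a true rate

In Algorithm 3.1, the sequence $\tilde x_t=\mu_tx_t$ on $J+J$ extends to a trajectory whose rates are those of $x$ minus $s$. Its inlier errors are at most $\nu$, because $\mu_t\le1$.

Suppose no rate of $x$ is within $g$ of $s$. Form the filter (11) for $\tilde x$, splitting its poles by the sign of their rates. This gives real coefficients $c_k$ with

$$\tilde x_t=\sum_{|k|\le L}c_k\tilde x_{t+k},\qquad\|c\|_1\le(1+n^{-4})^r-1\le\tfrac14.$$

By (8),

$$u_3\le\tfrac54\max_{|t-2i_0|\le2L}|\tilde a_t-\tilde x_t|\le\tfrac54n(u_1+u_2+2n\nu)\le n^3(u_1+u_2+\nu),$$

so the test fails.

Every accepted $s$ is therefore within $g$ of a rate. Accepted points are more than $2g$ apart, so they correspond to distinct rates. After $r$ acceptances no further test can pass. Consequently, **all the tests in Step 2 fail for the final $\Lambda$**.

### C.2. Clusters of rates

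Sort the rates, and cut the list at each gap larger than $\eta/r$. Enlarge the range of each resulting cluster $\alpha$ by $\eta/(2r)$ on both sides. The enlarged interval has length at most $\eta$, and its endpoints are at least $\eta/(2r)$ from every rate. Choose a grid point $s_\alpha$ within $\eta$ of both endpoints.

Write $x=\sum_\alpha x^\alpha$, where $x^\alpha$ has the poles of cluster $\alpha$. These components are real, because conjugate poles share a rate. Define the envelope

$$f_\alpha(t)=A_\alpha e^{s_\alpha t},\qquad A_\alpha=\sup_{k\in\mathbb Z}|x^\alpha_k|\,e^{-s_\alpha k-\eta|k-t^*|}.$$

The rates of $x^\alpha$ are strictly within $\eta$ of $s_\alpha$, so $0<A_\alpha<\infty$. Moreover,

$$|x^\alpha_t|\le2f_\alpha(t)\qquad(|t-t^*|\le D). \tag{15}$$

**Lemma 3.** *Let $y_t=x_t/f_\alpha(t)$ and $\|c\|_1\le1/4$. Any $r$ consecutive times within $D$ of $t^*$ include a time $t$ with*

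$$\Big|y_t-\sum_{|k|\le L}c_ky_{t+k}\Big|\ge1/K.$$

*Proof.* After dividing by $f_\alpha$, we may assume $s_\alpha=0$ and $A_\alpha=1$. Let $v=y-\sum c_kS^ky$. It satisfies the minimal recurrence $q$ of $y$, and its component in cluster $\alpha$ is $v^\alpha=y^\alpha-\sum c_kS^ky^\alpha$. Therefore

$$\sup_t|v^\alpha_t|e^{-\eta|t-t^*|}\ge1-e^g/4\ge\tfrac12. \tag{16}$$

Let the given times start at $t_1$, and put $v_{\max}=\max_{0\le j<r}|v_{t_1+j}|$. For large $|z|$,

$$\sum_{j\ge0}v_{t_1+j}z^{-j-1}=\frac{Q(z)}{q(z)},\qquad Q(z)=\sum_{0\le j<i\le\deg q}q_iv_{t_1+j}z^{i-j-1}.$$

By partial fractions, $v^\alpha_t$ is the sum of the residues of $z^{t-t_1}Q(z)/q(z)$ at the poles of cluster $\alpha$. We evaluate this sum on the two circles whose log-radii are the endpoints of the enlarged interval.

On these circles $e^{-\eta}\le|z|\le e^\eta$. Every root $z'$ of $q$ satisfies

$$|z-z'|\ge\frac\eta{4r}\max(|z|,|z'|)\ge\frac{\eta}{16r}(1+|z'|).$$

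Let $\|q\|_1$ be the sum of the absolute coefficients of $q$. It follows that $|q(z)|\ge(\eta/16r)^r\|q\|_1$. Also $|Q(z)|\le2r\|q\|_1v_{\max}$. The two contour integrals give

$$|v_t^\alpha|\le8r(16r/\eta)^re^{\eta|t-t_1|}v_{\max}\le n^{4r}e^{\eta|t-t_1|}v_{\max}.$$

Since $e^{\eta|t_1-t^*|}\le2$, (16) yields $v_{\max}\ge1/(4n^{4r})\ge1/K$. ∎

### C.3. A dominant uncovered cluster would pass a test

Let $\Lambda$ be the final set. Call a cluster *new* if $\operatorname{dist}(s_\alpha,\Lambda)>2g$. All other clusters are covered by $\Lambda$.

The *size* of an exponential $f(t)=Ae^{\rho t}$ under a taper is $\max_t\mu_tf(t)=A\max_i(w_ie^{\rho i})^2$. The increments of $\log(w_ie^{\rho i})$ are $\rho-\theta_i$, and they are nonincreasing. So, under $w(\Lambda,j)$, the logarithm of the size is

$$\Phi_f(j)=\log f(2j)+2\sum_\theta(\rho-\theta)_+,$$

plus a constant independent of $f$. Here the sum runs over the blocks of $\Lambda$. The function $\Phi_f$ is affine in $j$, with slope $2\rho$.

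Now add the block of $s=s_\alpha$. For each added slope $\theta$,

$$(\rho-\theta)_+\le(s-\theta)_++(\rho-s)_+.$$

Under $w(\Lambda\cup\{s\},j)$, we therefore have

$$\log\frac{\operatorname{size}f}{\operatorname{size}f_\alpha}\le(\Phi_f-\Phi_{f_\alpha})(j)+2P(\rho-s)_+=\max_{j'\in\{j,\,j+P\}}(\Phi_f-\Phi_{f_\alpha})(j'). \tag{17}$$

Write $\Phi_\alpha$ for $\Phi_{f_\alpha}$. Write $\Phi_0$ for the constant function associated with $f\equiv K^5\nu$.

**Lemma 4.** *There is no new cluster $\alpha$ and integer $|j-i^*|\le5rP$ such that, throughout $[j-3L,j+P+3L]$, we have $\Phi_\alpha\ge\Phi_0$ and $\Phi_\alpha\ge\Phi_{\alpha'}$ for every new $\alpha'$.*

*Proof.* Suppose there is, and consider TEST$(\Lambda,s,j)$ with $s=s_\alpha$. Let $A$ be the size of $f_\alpha$ under its taper. The product $w_ie^{si}$ is maximal on the plateau $J$, so $\mu_tf_\alpha(t)=A$ on $J+J$. Applying (17) to the constant $K^5\nu$ gives $A\ge K^5\nu$.

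First we check that $s$ is in the search range. Since $\mu_t\le1$, we have $f_\alpha\ge K^5\nu$ on $J+J$. Lemma 3 with $c=0$ gives a time with $f_\alpha(t)\le K2^B$ among the $r$ times of $J+J$ where $f_\alpha$ is largest. Thus $e^{|s|(32L-r)}\le2^B/\nu\le4^B$, so $|s|\le B$.

Next let $x^\flat$ be the sum of the new clusters $\alpha'$ with $|s_{\alpha'}-s|>2g$. The rest of $x$ is covered by $\Lambda\cup\{s\}$. For each such $\alpha'$, the affine function $\Phi_\alpha-\Phi_{\alpha'}$ is nonnegative on the given interval, and its slope has modulus greater than $4g$. It is therefore at least $12gL$ at both $j$ and $j+P$. By (17) and (15),

$$\mu_t|x^\flat_t|\le2rK^{-12}A.$$

Since $x$ is feasible, (5) gives

$$\|H_w(a-x)\|_*\le2n^2(2rK^{-12}+K^{-5})A\le K^{-4}A.$$

The matrix $H_J(\tilde x)$ has rank at most $r$, so $u_1\le K^{-4}A+\nu$. By (7), $u_2\le2n(K^{-4}A+\nu)+\nu$. Hence

$$n^3(u_1+u_2+\nu)\le K^{-3}A.$$

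On the other hand, $\tilde x_t=Ax_t/f_\alpha(t)$ on $J+J$. Lemma 3 gives

$$u_3\ge A/K-2K^{-4}A>K^{-3}A.$$

So the test passes, which contradicts Section C.1. ∎

### C.4. The final estimate

Suppose first that there are new clusters, and let $G=\max_{\alpha\text{ new}}\Phi_\alpha$. This is a convex function with at most $r$ affine pieces. Each of the intervals

$$[i^*-5rP,\ i^*-3rP]\qquad\text{and}\qquad[i^*,\ i^*+2rP]$$

contains a subinterval of length $2P$ on which a single $\Phi_\alpha$ equals $G$. That subinterval contains $[j-3L,j+P+3L]$ for some integer $j$. By Lemma 4, it contains a point where $G<\Phi_0$.

The index $j^*$ lies in $[i^*-3rP,i^*]$, between these two points. Convexity gives $G(j^*)\le\Phi_0$. So every new envelope has size at most $K^5\nu$ under the taper of Step 3.

Let $x^\flat$ be the sum of the new clusters, or zero if there are none. On the plateau $J$ of slope zero we have $w_i=1$. By (5) and (15), the estimate from Step 3 satisfies

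$$|a_t-x_t|\le2n^2(2rK^5+1)\nu\le K^6\nu\qquad(t\in J+J).$$

The support of $w'$ lies in $J$. Thus $x$ is feasible in Step 4, and $h=a'-x$ satisfies $|h_t|\le2K^6\nu$.

For the taper $w'$, a noncentral time has $|\lfloor t/2\rfloor-i^*|>6L$. Its weight is $\mu_t\le e^{-18\eta L^2}=K^{-18}$. The remainder in Theorem 1(b) is therefore at most $6rnK^{-12}\nu\le\nu$. Also,

$$\sum_t\omega_t\le\Big(\sum_iw'_i\Big)^2\le\big(2+\sqrt{2\pi/\eta}\big)^2\le16b^2.$$

Theorem 1(b) now gives $\|H_{w'}(h)\|_*\le16b^2\nu/\kappa+4\nu$.

The time $t^*$ is central with $\mu_{t^*}=1$, so $\omega_{t^*}\ge b/2$ by (10). Since $\|U_{t^*}\|\le1$, we have $\omega_{t^*}|h_{t^*}|\le\|H_{w'}(h)\|_*$. Finally $b/\kappa\le91r/\varepsilon$, and hence

$$|\hat x_{t^*}-x_{t^*}|\le32b\nu/\kappa+8\nu/b\le3000\,r\nu/\varepsilon.$$

### C.5. Running time

Step 2 has at most $r$ rounds, each with $O(Bb^2n)$ tests. All taper weights, and $K$ itself, are integer powers of $1+b^{-2}$ with exponents polynomial in $n$ and $B$. They are therefore rationals of polynomial length.

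Each instance of (4) is a convex minimization over a box. In (6), any maximizer satisfies $\kappa\|M\|_*\le\sum_{t\in\Omega\cap(J+J)}|e_t|$, so that problem can also be restricted to a box. Singular values can be approximated in polynomial time, and the required accuracy is $\nu\ge2^{-B}$. The ellipsoid method and linear programming therefore carry out every step in polynomial time. ∎
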